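# Q-Learning with Growing Truncation Bounds on Countable State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies asynchronous Q-learning with a countable state space, finite action sets, and unbounded costs. The sampled target of each (state, action) pair is truncated at a bound that grows with the number of updates of that pair. For discounted costs and suitable stepsizes and bounds, we prove convergence with probability one under two conditions on the model: the negative part of the costs satisfies a uniform tail condition, and either the action sets have bounded size or the costs are bounded below. The update order and the delays are arbitrary, provided every pair is updated infinitely often and old information is eventually discarded. For stepsizes $k^{-\gamma}$, this guarantee holds exactly when the bounds are $O(k)$ if $\gamma=1$, and $O(k^\gamma/\log k)$ if $0<\gamma<1$. For undiscounted nonnegative costs, a version started at zero, with a vanishing shrinkage of the target and suitable parameters, converges in every model.

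**Keywords** Q-learning · Growing truncation bounds · Countable state space · Asynchronous algorithms · Convergence

## 1 Introduction

Workload remapping in parallel computing leads to Markov decision problems whose transition laws are unknown and whose states have no natural upper bound. With this application in view, Yin, Xu, and Wang [1] combined Q-learning with the randomly varying truncations of Chen and Zhu [2]. Their Theorems 3.1 and 3.2 give convergence with probability one (w.p.1). They require bounded computation times with an averaging property, a proper policy together with infinite cost for improper ones, and a smooth Liapunov function. Their analysis is finite dimensional, although Remark 2.1 of [1] asserts, without proof, an extension to countable state spaces.

For finite models, much is known without truncation. Convergence for discounted costs goes back to Watkins and Dayan [3]. Tsitsiklis [4] allowed arbitrary update orders and unbounded delays, and Yu and Bertsekas [5] completed the theory for stochastic shortest path problems. Finite-dimensional stochastic approximation with noise moments of order $p>1$ is treated in [6]. Growing truncation levels have been used against heavy-tailed rewards in [7, 8]. On unbounded state spaces, Biçer, Kara, and Yüksel [9] obtain near optimality for bounded costs by quantizing to a finite model. Ayesta et al. [10] show that online Q-learning with a constant stepsize can fail on an infinite state space.

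An infinite table raises a difficulty that a finite one does not. At every time there may be entries that rest on very few samples, and a schedule can keep passing their errors to the other entries. We show that truncation, applied to each target separately, removes this difficulty. There are three results, all for finite action sets.

1. **Discounted costs (Theorem 3.1).** The truncated algorithm converges w.p.1 on a countable state space under (H1)–(H3) below. These conditions concern only the negative part of the costs, the number of actions, and the parameters of the algorithm. For nonnegative costs, they place no restriction on the model. The conditions of [1] on computation times, proper policies, variances, and a Liapunov function for the limit ODE are not needed.
2. **Growth of the bounds (Theorem 4.1).** For stepsizes $k^{-\gamma}$, $0<\gamma\le1$, we find the exact growth of the bounds for which convergence holds in all these models and under all schedules.
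3. **Undiscounted nonnegative costs (Theorem 5.1).** With zero initial values, a vanishing shrinkage, and parameters satisfying (H4), the algorithm converges in every model. Cost-free cycles, infinite optimal costs, and multiple solutions of the dynamic programming equation are allowed.

To our knowledge, these results have not appeared before. Several ingredients are borrowed. Truncating the $k$th sample at level $k$ is Kolmogorov's device in the strong law of large numbers. Fixing the value at one state to gain independence is the absorbing-state idea of Agarwal, Kakade, and Yang [11]. We apply it to an envelope of all possible runs, at a level determined by the remaining samples. The shrinkage plays a role similar to that of an optimism bonus [12].

Section 2 describes the algorithm, and Sect. 3 proves convergence for discounted costs. Section 4 treats the growth of the bounds, and Sect. 5 the undiscounted problem. Section 6 contains closing remarks.

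## 2 Q-Learning Algorithms

Let $\mathcal S$ be a countable state space, $U(i)$ a finite nonempty action set for each $i\in\mathcal S$, and $\mathcal Z$ the set of (state, action) pairs. When the pair $z$ is used, a cost $c$ and a next state $j$ are drawn from a law $\mu_z$. Denote the transition probabilities by $p_z(j)$, and the means of $c$, $c^+$, $c^-$ by $\bar c_z$, $\bar c^+_z$, $\bar c^-_z$.

For $0<\beta\le1$, let $Q^\pi(z)=E\sum_{n\ge0}\beta^nc_n$ be the cost of starting with $z$ and then following the policy $\pi$. Let $Q^*=\inf_\pi Q^\pi$, the infimum being over all admissible policies. Our assumptions make the negative part of the series integrable, and the value $+\infty$ is permitted. Define

$$Tf(z)=\bar c_z+\beta\sum_jp_z(j)\min_{v\in U(j)}f(j,v),\qquad \Gamma f(z)=\sum_jp_z(j)\max_{v\in U(j)}f(j,v).$$

For a stationary deterministic $\pi$, put $P_\pi f(z)=\sum_jp_z(j)f(j,\pi(j))$.

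Let $(c_{z,k},j_{z,k})$, $z\in\mathcal Z$, $k\ge1$, be independent samples with laws $\mu_z$. The $k$th update of $z$ uses the $k$th sample of $z$. Fix deterministic sequences of stepsizes $\varepsilon_k\in(0,1]$ with $\sum\varepsilon_k=\infty$, of bounds $0<M_k\uparrow\infty$, and of shrinkage factors $\eta_k\in[0,1)$ that are nonincreasing and tend to $0$. The initial table is deterministic, with $|Q_0(z)|\le q_0$ for all $z$.

At time $n$, the pairs in a set $I_n$ are updated and the others are unchanged. Write $[x]_L=\max\{-L,\min\{x,L\}\}$. If $z$ receives its $k$th update at time $n$, then

$$Q_{n+1}(z)=(1-\varepsilon_k)Q_n(z)+\varepsilon_k\zeta_{z,k},\qquad
\zeta_{z,k}=(1-\eta_k)\Big[c_{z,k}+\beta\min_{v\in U(j_{z,k})}\widetilde Q_n^z(j_{z,k},v)\Big]_{L_{z,k}}.\tag{1}$$

Here $\widetilde Q^z_n(y)=Q_{\tau_n(z,y)}(y)$ is the possibly outdated value of $y$ available to $z$. By a *schedule* we mean a choice of the $I_n$, $\tau_n$, and $L_{z,k}$ such that, for all $z$ and $y$:

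- $z\in I_n$ infinitely often;
- $0\le\tau_n(z,y)\le n$ and $\tau_n(z,y)\to\infty$;
- $0\le L_{z,k}\le M_k$ and $L_{z,k}\to\infty$.

A schedule may depend on the samples in any way, even on future ones. Learning along a single trajectory is included, on the event that every pair is visited infinitely often.

Put

$$w_{k,0}=\prod_{r\le k}(1-\varepsilon_r),\qquad w_{k,l}=\varepsilon_l\prod_{r=l+1}^k(1-\varepsilon_r)\quad(1\le l\le k).$$

These weights add up to one, and $w_{k,l}\to0$ for fixed $l$. After $k$ updates, the entry at $z$ equals

$$w_{k,0}Q_0(z)+\sum_{l=1}^kw_{k,l}\zeta_{z,l}.\tag{2}$$

**Remark 2.1** The random bounds of [1, 2] can be used pair by pair. Take $L_{z,k}=M_{1+\sigma}$, where $\sigma$ counts the earlier truncations at $z$. If $\sigma\to\infty$, then $L_{z,k}\to\infty$. Otherwise, replacing $L_{z,k}$ by $M_k$ after the last truncation does not change the iterates.

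We do not retain the rule of [1] that resets the whole table to a point $Q^f$ when its norm exceeds the current bound. If the iterates converged componentwise to an unbounded $Q^*$, that rule would act infinitely often, which would force $Q^f=Q^*$.

## 3 Convergence Analysis

We use the following conditions.

**(H1)** There is a function $R:\mathcal Z\to[0,\infty)$ such that $\bar c^-+\beta\Gamma R\le R$ and $\beta^n\Gamma^nR\to0$ pointwise.

**(H2)** Either $\sup_i|U(i)|<\infty$, or all costs are bounded below by one constant.

**(H3)** For some $K<\infty$, one of the following holds:

- (a) $\varepsilon_kM_k\le K$ for all $k$, and $\sum_k\varepsilon_k^2(x\wedge M_k)^2\le Kx$ for all $x\ge0$;
- (b) $\varepsilon_{k+1}^{-1}-\varepsilon_k^{-1}\le1$ and $\varepsilon_kM_k\log(k+1)\le K$ for all $k$.

**Remark 3.1** Condition (H1) gives $E\sum\beta^nc_n^-\le R(z)$ under every policy. For $\beta<1$, it holds with a constant $R$ when $\sup_z\bar c_z^-<\infty$, and hence in every finite model with integrable costs. It also holds when $\bar c^-\le W$ and $\beta\Gamma W\le\lambda W$ for a finite function $W$ and some $\lambda<1$; take $R=W/(1-\lambda)$.

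Every stepsize sequence with $\sum\varepsilon_k^2<\infty$ is covered by (H3)(a): choose $M_k\uparrow\infty$ with $\sum\varepsilon_k^2M_k^2<\infty$.

**Theorem 3.1** *Let $0<\beta<1$ and $\eta_k\equiv0$, and assume (H1)–(H3). There is an event of probability one on which, for every schedule,*

$$Q_n(z)\to Q^*(z)\in(-\infty,\infty]\quad\text{for all }z\in\mathcal Z.$$

The proof rests on five lemmas. Lemmas 3.1, 3.3, and 3.4 are stated so that they also apply in Sect. 5. The first is a standard dynamic programming argument; see [13].

**Lemma 3.1** *Let $0<\beta\le1$ and assume (H1).*

*(i) Suppose $f\ge-b$ and $f\ge Tf$, where $b\ge0$, each $\Gamma^nb$ ($n\ge0$) is finite, and $\beta^n\Gamma^nb\to0$. Then $f\ge Q^\pi\ge Q^*$ for any $\pi$ with $\pi(j)\in\arg\min_vf(j,v)$.*

*(ii) Some stationary deterministic policy satisfies $Q^\pi=Q^*$.*

*Proof* Iterating $f\ge\bar c+\beta P_\pi f$ gives $f\ge\sum_{t<n}\beta^tP_\pi^t\bar c-\beta^n\Gamma^nb$, and (i) follows on letting $n\to\infty$. Conditioning on the first transition gives $Q^*\ge TQ^*$. Since $Q^*\ge-R$, (i) applies to $f=Q^*$ and proves (ii). □

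**Lemma 3.2** *Let $X_l\ge0$ be i.i.d. with mean $m<\infty$, and put $A_k=\sum_{l=1}^kw_{k,l}(X_l\wedge M_l)$. Under (H3):*

*(i) $A_k\to m$ w.p.1;*

*(ii) $E[(\sup_kA_k-m)^+]^p\le C_p(1+m)^{p/2}$ for every $p\ge2$, where $C_p$ depends only on $p$ and $K$.*

*The series condition in (H3)(a) alone suffices for (i).*

*Proof* Note that $EA_k\le m$ and $EA_k\to m$.

Assume (a). Put $\xi_l=X_l\wedge M_l-E(X_l\wedge M_l)$ and $S_k=\sum_{l\le k}\varepsilon_l\xi_l$. Then $\sum\varepsilon_l^2E\xi_l^2\le Km$, so $S_k$ converges w.p.1. The ratio $w_{k,l}/\varepsilon_l$ is nondecreasing in $l$ and at most one. Summation by parts therefore gives

$$\Big|\sum_{l=r+1}^kw_{k,l}\xi_l\Big|\le\max_{r\le s<k}|S_k-S_s|.$$

Letting $k\to\infty$ and then $r\to\infty$ proves (i). Taking $r=0$ gives $\sup_kA_k-m\le2\sup_k|S_k|$. Since $|\varepsilon_l\xi_l|\le K$, the inequalities of Doob and Rosenthal bound $E\sup_k|S_k|^p$ by a constant times $(Km)^{p/2}+K^{p-1}m$. This proves (ii).

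Assume (b). Its first inequality says that $w_{k,l}$ is nondecreasing in $l\ge1$, so $w_{k,l}\le\varepsilon_k$. Thus the summands of $A_k$ lie in $[0,a_k]$, where $a_k=K/\log(k+1)$. For $t=h\sqrt{1+m}$ with $h\ge1$, Bernstein's inequality gives

$$P(A_k>m+t)\le\exp\Big(-\frac{t^2}{2a_k(m+t)}\Big)\le(k+1)^{-h/(4K)}.$$

For $h\ge8K$, the sum over $k$ decays exponentially in $h$. This proves (ii).

For (i), note that $\sum_{l\ge1}w_{k,l}^2\le\varepsilon_k=o(1/\log k)$. By Hoeffding's inequality and the Borel–Cantelli lemma, $\sum_lw_{k,l}(X_l\wedge r)\to E(X_1\wedge r)$ w.p.1 for each $r$. Hence $\liminf A_k\ge m$. Next, $X_l\wedge M_l\le X_l\wedge r+(X_l-r)^+\wedge M_l$. With $\delta=E(X_1-r)^+<t$, Chernoff's bound gives

$$P\Big(\sum_lw_{k,l}\big((X_l-r)^+\wedge M_l\big)\ge t\Big)\le(e\delta/t)^{t/a_k}.$$

For fixed $t>0$, this is summable in $k$ once $r$ is large. Hence $\limsup A_k\le m$. □

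We now construct bounds on the iterates that do not depend on the schedule. Fix an optimal stationary policy $\pi$, and consider two systems. Each consists of a domain $F$, a nonnegative cost $a$, sets $N(j)$ of successor pairs, and a function $V$.

| System | $F$ | $a$ | $N(j)$ | $V$ |
|---|---|---|---|---|
| Lower | $\mathcal Z$ | $c^-$ | $\{j\}\times U(j)$ | $R$ |
| Upper | $\{Q^*<\infty\}$ | $c^+$ | $\{(j,\pi(j))\}$ | $\sum_n\beta^nP_\pi^n\bar c^+$ |

Put $Gb(z)=\sum_jp_z(j)\max_{y\in N(j)}b(y)$. Thus $G=\Gamma$ in the lower system and $G=P_\pi$ in the upper one. In both systems, $N(j)\subset F$ whenever $z\in F$ and $p_z(j)>0$. Moreover, $V$ is finite on $F$, and

$$\bar a+\beta GV\le V,\qquad\beta^nG^nV\to0.\tag{3}$$

For $b:F\to[0,\infty]$ and $z\in F$, define

$$X_{z,l}(b)=a_{z,l}+\beta\max_{y\in N(j_{z,l})}b(y),\qquad m_z(b)=\bar a_z+\beta Gb(z),$$

$$A_{z,k}(b)=\sum_{l=1}^kw_{k,l}(1-\eta_l)\big(X_{z,l}(b)\wedge M_l\big),\qquad
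\Phi_z(b)=q_0+\max\Big\{m_z(b),\ \sup_kA_{z,k}(b)\Big\}.$$

The random map $\Phi$ is monotone and commutes with increasing limits. It satisfies $\Phi(b+t)\le\Phi(b)+t$ for constants $t\ge0$. Consequently, $B=\lim_n\Phi^n(0)$ is a fixed point, and $B\le b$ whenever $\Phi(b)\le b$. We use the same construction, and the same minimality property, for the variants of $\Phi$ below.

Denote $B$ by $B^-$ in the lower system and by $B^+$ in the upper one. Induction on $n$ in (2) shows that, for every schedule and every $n$,

$$Q_n\ge-B^-\ \text{ on }\mathcal Z,\qquad Q_n\le B^+\ \text{ on }\{Q^*<\infty\}.\tag{4}$$

Also $\beta GB\le B$, so finiteness of $B$ implies finiteness of every $G^nB$.

For a deterministic $\kappa:F\to[0,\infty)$ with finite support, let $B^\kappa$ be the least fixed point of $b\mapsto\kappa\wedge\Phi(b)$. If $\kappa\uparrow\infty$ pointwise along a sequence, then $B^\kappa$ increases to a fixed point of $\Phi$ not exceeding $B$. Hence $B^\kappa\uparrow B$.

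Because the chain can return to $z$, the values of $B^\kappa$ at the successors of $z$ depend on the samples of $z$. The next lemma removes this dependence. Let $\mathcal G_z$ be the $\sigma$-algebra generated by the samples of all pairs other than $z$.

**Lemma 3.3** *Suppose $\rho_k=1-\beta(1-\eta_k)>0$ for all $k$. For each $\kappa$ and $z\in F$, there is a $\mathcal G_z$-measurable $b$ with $0\le b\le B^\kappa$ such that*

$$B^\kappa(z)\le q_0+m+D,\qquad m=m_z(b),\qquad D=\sup_k\frac{(A_{z,k}(b)-m)^+}{\rho_k}.\tag{5}$$

*In particular, given $\mathcal G_z$, the $X_{z,l}(b)$ are i.i.d. with finite mean $m$.*

*Proof* For $x\ge0$, let $b^x$ be the least solution of

$$b(z)=x,\qquad b(y)=\kappa(y)\wedge\Phi_y(b)\quad(y\ne z).$$

It is $\mathcal G_z$-measurable. Minimality gives $b^x\le b^{x+t}\le b^x+t$ for $t\ge0$. Hence $\varphi(x)=\kappa(z)\wedge(q_0+m_z(b^x))$ is continuous and nondecreasing. Its least fixed point $x_0=\lim_n\varphi^n(0)$ is $\mathcal G_z$-measurable. Set $b=b^{x_0}$.

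Let $x_1=B^\kappa(z)$. Minimality gives $b^{x_1}\le B^\kappa$, so $\varphi(x_1)\le\kappa(z)\wedge\Phi_z(B^\kappa)=x_1$. Thus $x_0\le x_1$ and $b\le B^\kappa$.

If $x_0=\kappa(z)$, then $B^\kappa(z)\le x_0\le q_0+m$, and (5) holds. Otherwise $x_0=q_0+m$. We may assume $D<\infty$; put $x=x_0+D$. Since $b^x\le b+D$ and $1-\eta_l\le1-\eta_k$ for $l\le k$,

$$m_z(b^x)\le m+D,\qquad A_{z,k}(b^x)\le A_{z,k}(b)+(1-\rho_k)D\le m+D.$$

Therefore $\Phi_z(b^x)\le x$. It follows that $\kappa\wedge\Phi(b^x)\le b^x$ at every pair, whence $B^\kappa(z)\le x$. □

**Lemma 3.4** *Let $0<\beta\le1$. Suppose that (H1) and the conclusion of Lemma 3.2(i) hold, and that $B^-$ and $B^+$ are finite w.p.1. Then w.p.1, for every schedule, $\underline Q=\liminf Q_n$ and $\overline Q=\limsup Q_n$ satisfy*

$$\underline Q\ge T\underline Q\ \text{ on }\mathcal Z,\qquad\overline Q\le\bar c+\beta P_\pi\overline Q\ \text{ on }\{Q^*<\infty\}.$$

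*Proof* Consider either system and fix $z\in F$. Let $B^0$ be the least solution of $b(z)=0$, $b(y)=\Phi_y(b)$ for $y\ne z$. It is $\mathcal G_z$-measurable, and

$$B^0\le B\le B^0+B(z).$$

For the second inequality, use $\Phi(b+t)\le\Phi(b)+t$ to check inductively that $\Phi^n(0)\le B^0+B(z)$. Note also that $m_z(B^0)\le B(z)<\infty$.

Choose finite sets $\mathcal S_r\uparrow\mathcal S$ and put $E_r=\{(c,j):|c|\le r,\ j\in\mathcal S_r\}$. Let $\chi_l$ indicate that the $l$th sample of $z$ lies outside $E_r$. Then

$$\chi_l\big(X_{z,l}(B)\wedge M_l\big)\le\big(\chi_lX_{z,l}(B^0)\big)\wedge M_l+B(z)\chi_l.$$

Lemma 3.2(i), applied conditionally on $\mathcal G_z$, yields w.p.1

$$\limsup_k\sum_lw_{k,l}\chi_l\big(X_{z,l}(B)\wedge M_l\big)\le\delta_r:=\int_{E_r^c}\Big(a+\beta\max_{N(j)}B^0+B(z)\Big)d\mu_z.\tag{6}$$

By dominated convergence, $\delta_r\to0$. The same lemma shows that the weighted averages of the bounded variables $(1-\chi_l)c_{z,l}$ and $(1-\chi_l)1_{\{j_{z,l}=j\}}$ converge to their means. Only countably many null sets have been excluded, and none depends on the schedule.

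Now fix a schedule and a constant $C$, and put $J(j)=\min_v\underline Q(j,v)$. Samples in $E_r$ refer to finitely many entries of the table. Since $\tau_n\to\infty$, $L_{z,l}\to\infty$, and $\eta_l\to0$, such samples satisfy

$$\zeta_{z,l}\ge c_{z,l}+\beta\big(J(j_{z,l})\wedge C\big)-o(1).$$

For the other samples, (4) gives $\zeta_{z,l}\ge-(X_{z,l}(B^-)\wedge M_l)$. By (2) and (6),

$$\underline Q(z)\ge\int_{E_r}\big(c+\beta(J(j)\wedge C)\big)d\mu_z-\delta_r.$$

The negative part of $c+\beta J(j)$ is integrable by (4). Letting $C\to\infty$ and then $r\to\infty$ gives the first assertion.

For the second, let $Q^*(z)<\infty$. Samples in $E_r$ satisfy $\zeta_{z,l}\le c_{z,l}+\beta\overline Q(j_{z,l},\pi(j_{z,l}))+o(1)$. The others satisfy $\zeta_{z,l}\le X_{z,l}(B^+)\wedge M_l$. Apply (2) and (6) in the upper system and let $r\to\infty$. □

**Lemma 3.5** *Under the conditions of Theorem 3.1, in both systems, $B$ is finite and $\beta^nG^nB\to0$ pointwise w.p.1.*

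*Proof* If the costs are bounded below by $-C$ with $C\ge0$, minimality gives $B^-\le(q_0+C)/(1-\beta)$. In all remaining cases, $|N(j)|\le N_0$ for a constant $N_0$.

Put $W=V+V^{3/4}$ and $\theta=1-\beta^{1/4}$. Jensen's inequality and (3) give $G(V^{3/4})\le(V/\beta)^{3/4}$. Hence

$$\bar a+\beta GW\le W-\theta V^{3/4},\qquad\beta^nG^nW\to0.\tag{7}$$

Fix $\kappa$ and put $f=(B^\kappa-W)^+$. Fix $z$, write $u=\beta Gf(z)$, and take $b,m,D$ from Lemma 3.3. Since $b\le B^\kappa\le W+f$, (7) gives

$$m\le W(z)-\theta V(z)^{3/4}+u,\qquad1+m\le2+2V(z)+u.$$

Let $H=D/\sqrt{1+m}$. By Lemma 3.2(ii), applied conditionally on $\mathcal G_z$, each moment of $H$ has a bound independent of $z$ and $\kappa$. From (5),

$$B^\kappa(z)-W(z)\le q_0+u-\theta V(z)^{3/4}+H\big(\sqrt2+\sqrt{2V(z)}+\sqrt u\big).$$

For $x\ge0$ and $\delta>0$, we have the elementary inequalities

$$H\sqrt{2x}-\theta x^{3/4}\le2\sqrt2\,H^3/\theta^2,\qquad H\sqrt u\le\delta u+H^2/(4\delta).$$

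Thus, for a constant $C$ depending only on $q_0$, $\beta$, and $\delta$,

$$f(z)\le(1+\delta)\beta Gf(z)+C(1+H^3).\tag{8}$$

Choose $p\ge2$ large and $\delta$ small so that $\lambda=(1+\delta)\beta N_0^{1/p}<1$. The number $s=\sup_y\|f(y)\|_{L^p}$ is finite, because $f\le\kappa$. Minkowski's inequality gives $\|Gf(z)\|_{L^p}\le N_0^{1/p}s$. Hence (8) implies $s\le\lambda s+C'$, with $C'$ independent of $\kappa$.

Letting $\kappa\uparrow\infty$, we find that $f_\infty=(B-W)^+$ satisfies $\sup_y\|f_\infty(y)\|_{L^p}\le C'/(1-\lambda)$. So $B$ is finite w.p.1. Moreover, $\|\beta^nG^nf_\infty(z)\|_{L^p}=O(\lambda^n)$, so $\beta^nG^nf_\infty(z)\to0$ w.p.1. Since $G^nB\le G^nW+G^nf_\infty$, (7) finishes the proof. □

*Proof of Theorem 3.1* Work on the event of probability one supplied by Lemmas 3.4 and 3.5, and fix any schedule. Lemma 3.1(i), with $f=\underline Q$ and $b=B^-$, gives $\underline Q\ge Q^*$. This settles the pairs with $Q^*=\infty$. At the other pairs, iterating the second inequality of Lemma 3.4 and using (4) gives

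$$\overline Q\le\sum_{t<n}\beta^tP_\pi^t\bar c+\beta^nP_\pi^nB^+\longrightarrow Q^\pi=Q^*.\tag{9}$$

The theorem follows. □

## 4 Growth Rate of the Truncation Bounds

We next show that (H3) is exact for polynomial stepsizes. In this section, $M_k=\infty$ is allowed, so that the untruncated algorithm is included.

**Theorem 4.1** *Fix $0<\beta<1$ and $0<\gamma\le1$. Let $\varepsilon_k=k^{-\gamma}$, $\eta_k\equiv0$, $Q_0=0$, and $L_{z,k}=M_k\uparrow\infty$. Then $Q_n\to Q^*$ pointwise w.p.1, in every model satisfying (H1) and (H2) and under every schedule with these bounds, if and only if*

$$\sup_k\frac{M_k}{k}<\infty\quad(\gamma=1),\qquad\sup_k\frac{M_k\log(k+1)}{k^\gamma}<\infty\quad(\gamma<1).\tag{10}$$

*If (10) fails, there are a model and a nonanticipating schedule without delays for which $\limsup_nQ_n(o)=\infty$ w.p.1 at some state $o$. The model has one action per state, nonnegative costs, and finite $Q^*$.*

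*Proof* If $\gamma=1$ and $M_k\le Ck$, then

$$\sum_kk^{-2}(x\wedge M_k)^2\le Cx+x^2\sum_{k>x/C}k^{-2}\le3Cx,$$

so (H3)(a) holds. If $\gamma<1$, (10) gives (H3)(b). Thus Theorem 3.1 proves sufficiency. In the examples below, $\partial$ is a cost-free absorbing state.

*Necessity for $\gamma=1$.* The mechanism is that a stopped average of nonnegative variables can have a large mean even when the variables have mean one; compare [14]. Choose integers $k_r,x_r$, $r\ge1$, with $x_r\le M_{k_r}$ and $\log(x_r/k_r)\ge4^r$. The states are $o$, $\partial$, states $s_r$, and the members of disjoint finite sets $C_r$. The transitions are as follows.

- From $o$, move to each member of $C_r$ with probability $2^{-r}/|C_r|$.
- From $y\in C_r$, move to $s_r$ with probability $1/x_r$, and otherwise to $\partial$.
- From $s_r$, move to $\partial$.

The cost is $x_r/\beta$ at $s_r$ and zero elsewhere. Thus $Q^*=1$ on each $C_r$, and $Q^*(o)=\beta$. The schedule runs in phases, and phase $r$ has four steps.

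1. Update $s_r$ until $Q(s_r)\ge x_r/(2\beta)$.
2. Update each $y\in C_r$ until its first transition to $s_r$, but at most $x_r$ times.
3. Update $o$ at least once, and until $Q(o)\ge\beta\sum_yp_o(y)Q(y)-1$.
4. Update once each of $\partial$, $s_1,\dots,s_r$, and the members of $C_1,\dots,C_r$.

Step 1 ends because $M_k\to\infty$. Step 3 ends w.p.1 by the strong law, since the other entries are then fixed and only finitely many are nonzero.

The members of $C_r$ have not been updated before Step 2. If the first transition from $y$ to $s_r$ occurs at update $k\in[k_r,x_r]$, then $Q(y)\ge x_r/(2k)$. Otherwise $Q(y)\ge0$. These lower bounds are i.i.d. over $y\in C_r$, with mean

$$\sum_{k=k_r}^{x_r}\frac{(1-1/x_r)^{k-1}}{2k}\ge\frac{4^r}{2e}>\frac{4^r}6.$$

Take $|C_r|$ so large that their average exceeds $4^r/6$ with probability at least $1-2^{-r}$. By the Borel–Cantelli lemma, w.p.1, Step 3 ends with $Q(o)\ge\beta2^r/6-1$ for all large $r$.

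*Necessity for $\gamma<1$.* Use two states, both updated at every time. The state $o$ has a random cost $X$ and leads to $\partial$. For $r\ge1$, put

$$\delta=\frac{2^{-r}}{4r},\qquad\lambda=\frac{1-\gamma}{2\log(1/\delta)}.$$

Since (10) fails, there are arbitrarily large $k$ with $M_k\ge rk^\gamma/(\lambda\log k)$. For such a $k$, set

$$n=\lfloor k^\gamma\rfloor,\qquad s=\lceil\lambda\log k\rceil,\qquad x_r=rn/s\le M_k.$$

Choose $k=k_r$ so large that $n\ge2s$, that $x_r$ exceeds $1$ and all earlier $x_t$, and that $\exp(-\delta k^{(1-\gamma)/2}/2)\le2^{-r}$. Let $P(X=x_r)=2^{-r}/x_r$, with the remaining mass at zero. Then $EX=1$.

The interval $(k,2k]$ contains at least $k^{1-\gamma}/2$ disjoint blocks of length $n$. Each block contains $s$ disjoint subblocks of length $\lfloor n/s\rfloor$. A subblock contains a sample equal to $x_r$ with probability at least $\frac12\lfloor n/s\rfloor2^{-r}/x_r\ge\delta$. So a block contains $s$ such samples with probability at least $\delta^s\ge\delta k^{-(1-\gamma)/2}$. Hence some block does so with probability at least $1-2^{-r}$.

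At the end of that block, each of its samples has weight at least $(2k)^{-\gamma}(1-k^{-\gamma})^n\ge k^{-\gamma}/8$. Therefore $Q(o)\ge sx_r/(8k^\gamma)\ge r/16$. The Borel–Cantelli lemma completes the proof. □

**Remark 4.1** Neither (H2) nor the limit condition in (H1) can simply be dropped. Take $\varepsilon_k=1/k$, $L_{z,k}=M_k=k$, and $Q_0=0$. In both examples, end each phase by updating once every pair introduced so far.

For (H2), let $o$ move at no cost to state $r\ge1$ with probability $2^{-r}$. State $r$ has $n_r$ actions, each leading to $\partial$ with cost equal to minus a standard exponential variable. Then (H1) holds and $Q^*(o)=-\beta$. After $2\cdot4^r$ updates, a given action has value at most $-4^r$ with positive probability. If $n_r$ is large, some action does so with probability at least $1-2^{-r}$. All entries are nonpositive, so repeated updates of $o$ then give $Q(o)\le-\beta2^r+1$.

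For (H1), give each state $i\ge0$ two actions. The first moves to $i+1$ at no cost. The second costs $-\beta^{-i}$ and moves to a state $i'$, which costs $\beta^{-i-1}$ and leads to $\partial$. Then $Q^*(i,\cdot)=0$. The inequality in (H1) holds with $R(i,\cdot)=\beta^{-i}$ and $R=0$ elsewhere. In phase $r$, update the second action of $r$ many times before $r'$ is ever updated. Then update the first actions of $r-1,\dots,0$ in turn, many times each. For long enough runs, the first entry at state $0$ falls below $-1/2$ in every phase $r\ge1$.

## 5 Undiscounted Costs

Let $\beta=1$ and let the costs be nonnegative, as in the remapping problem. Errors may now accumulate over an unbounded number of transitions, and we use the shrinkage in (1) to offset them. Put $\alpha_k=(\varepsilon_k/\eta_k)^2$.

**(H4)** The $\eta_k$ are positive, $\eta_k\ge(1-\varepsilon_k)\eta_{k-1}$ for $k\ge2$, $\sum_k\alpha_k\le1/4$, and $\sum_k\alpha_kM_k<\infty$.

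For example, (H4) holds for

$$\varepsilon_k=(k+64)^{-1},\qquad\eta_k=(k+64)^{-1/4},\qquad M_k=k^{1/4}.\tag{11}$$

**Theorem 5.1** *Let $\beta=1$ and $Q_0=0$, and assume (H4). In every model with a countable state space, finite action sets, and nonnegative costs, there is an event of probability one on which, for every schedule,*

$$Q_n(z)\to Q^*(z)\in[0,\infty]\quad\text{for all }z\in\mathcal Z.$$

The required envelope estimate uses the Huber functions $h_k(x)=x^2-((x-M_k)^+)^2$, $x\ge0$. Define

$$g=\sum_k\alpha_kh_k,\qquad\Lambda=2\sum_k\alpha_kM_k.$$

The function $g$ is convex, increasing, and $\Lambda$-Lipschitz, with $0<g(x)\le x^2/4$ for $x>0$ and $g(0)=0$.

**Lemma 5.1** *Under the conditions of Theorem 5.1, with $q_0=0$, we have $Eg(B^+(z))\le\Lambda Q^*(z)$ whenever $Q^*(z)<\infty$.*

*Proof* Since $h_k'(t)=2(t\wedge M_k)$, for all $x,m\ge0$,

$$h_k(x)-h_k(m)-h_k'(m)(x-m)=2\int_m^x(t\wedge M_k-m\wedge M_k)\,dt\ge(x\wedge M_k-m\wedge M_k)^2.$$

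Hence every random variable $X\ge0$ with finite mean $m$ satisfies

$$\sum_k\alpha_k\operatorname{Var}(X\wedge M_k)\le Eg(X)-g(m).\tag{12}$$

Work in the upper system, and fix $\kappa$ and $z$. Take $b$ and $m$ from Lemma 3.3, where now $\rho_k=\eta_k$. Write $X_l=X_{z,l}(b)$ and $A_k=A_{z,k}(b)$. Let $E'$ and $\operatorname{Var}'$ be conditional on $\mathcal G_z$, and put $Y_k=(A_k-E'A_k)/\eta_k$. Since $E'A_k\le(1-\eta_k)m$, we have $(A_k-m)/\eta_k\le Y_k-m$. Thus (5) gives

$$B^\kappa(z)\le\max\Big\{m,\ \sup_kY_k\Big\}.\tag{13}$$

With $Y_0=0$, we have $Y_k=\theta_kY_{k-1}+d_k$. Here $\theta_1=0$, and $\theta_k=(1-\varepsilon_k)\eta_{k-1}/\eta_k\in[0,1]$ for $k\ge2$. The increments

$$d_k=\frac{\varepsilon_k(1-\eta_k)}{\eta_k}\big(X_k\wedge M_k-E'(X_k\wedge M_k)\big)$$

are conditionally independent and centered. Define $\widehat Y_0=0$ and $\widehat Y_k=(\widehat Y_{k-1}+d_k)^+$. By induction, $Y_k\le\widehat Y_k$. Conditionally, $\widehat Y$ is a nonnegative submartingale with $E'\widehat Y_k^2\le\sum_{l\le k}E'd_l^2$. Doob's inequality gives

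$$E'\sup_k\widehat Y_k^2\le4\sum_k\alpha_k\operatorname{Var}'(X_1\wedge M_k).$$

Combining this with (13), the bound $g(x)\le x^2/4$, and (12), we obtain

$$E'g(B^\kappa(z))\le g(m)+\tfrac14E'\sup_k\widehat Y_k^2\le E'g(X_1)\le\Lambda\bar c_z+P_\pi(g\circ b)(z).$$

Since $b\le B^\kappa$, the deterministic function $f=Eg(B^\kappa)$ satisfies

$$f\le\Lambda\bar c+P_\pi f.\tag{14}$$

On $\{Q^*=0\}$, the costs vanish w.p.1, and this set is closed under $P_\pi$. Iteration from zero therefore gives $B^\kappa=0$ there. As $f$ is bounded and has finite support, $f\le CQ^*$ for some finite $C$. Moreover, $P_\pi^nQ^*=\sum_{t\ge n}P_\pi^t\bar c\to0$ on $F$. Iterating (14) now gives $f\le\Lambda Q^*$. Let $\kappa\uparrow\infty$. □

*Proof of Theorem 5.1* Condition (H1) holds with $R=0$, and $B^-=0$. Lemma 3.2(i) applies, because $\sum\varepsilon_k^2(x\wedge M_k)^2\le x\sum\alpha_kM_k$.

For every $\delta>0$, convexity gives $x\le\delta+\delta g(x)/g(\delta)$. By Lemma 5.1, $B^+$ is finite w.p.1, and on $\{Q^*<\infty\}$,

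$$EP_\pi^nB^+\le\delta+\frac{\delta\Lambda}{g(\delta)}P_\pi^nQ^*.$$

Letting $n\to\infty$ and then $\delta\to0$ shows that $EP_\pi^nB^+\to0$. Since $P_\pi B^+\le B^+$, the sequence $P_\pi^nB^+$ is nonincreasing, so it tends to zero w.p.1. Lemmas 3.4 and 3.1(i) give $\underline Q\ge Q^*$, and (9) gives $\overline Q\le Q^*$. □

**Remark 5.1** The shrinkage cannot be omitted, even for bounded costs. Use (11) with $\eta_k$ replaced by $0$, and take $L_{z,k}=M_k$ and $Q_0=0$. Consider the deterministic chain $i\to i+1$, with cost $1/2$ at $i$ with probability $m_i>0$ and cost zero otherwise. Put $a=1/256$. Choose the $m_i$ with $\sum m_i<a$ and $\sum m_i\log(1/m_i)=\infty$. Then $Q^*(0)<a$.

Suppose a fresh state $i$ is updated until its first nonzero cost, which occurs at update $\nu_i$. With $v=Q(i+1)\wedge a$,

$$Q(i)\ge\frac{\nu_iv+1/2}{\nu_i+64}\ge v+\frac1{4(\nu_i+64)}.$$

The variables $(\nu_i+64)^{-1}$ are independent and bounded, with means of order $m_i\log(1/m_i)$. Their sum therefore diverges w.p.1. Choose consecutive finite blocks of states so that the sum over block $r$ exceeds $4a$ with probability at least $1-2^{-r}$.

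In phase $r$, treat block $r$ in this way from right to left. Then update each earlier state $i$, from right to left, at least once and until $Q(i)\ge Q(i+1)\wedge a$. Each of these runs ends w.p.1 by the strong law. It follows that $\limsup_nQ_n(0)\ge a>Q^*(0)$ w.p.1.

## 6 Further Remarks

The update (1) uses only the counter of its own pair and the table entries available to it. Processors therefore need no common clock, no norm of the whole table, and no coordinated restart. Since the action sets are finite, Theorems 3.1 and 5.1 also imply that, at each state with finite optimal cost, the greedy actions eventually minimize $Q^*$.

The convergence proved here is componentwise, and no rate is claimed. In particular, we have not extended the ODE and diffusion limits of [1] to an infinite table. We also use the Markov decision model itself, with independent samples, rather than the abstract averaging condition on the noise in [1]. Undiscounted problems with costs of both signs are not covered; for finite stochastic shortest path models, see [5]. Finally, we do not know whether the bound $\sum\alpha_k\le1/4$ in (H4) can be replaced by convergence of the series.
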